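\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sh}{sh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Level Repulsion of All Orders in the Correlated Jacobi and Cauchy-Lorentz Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound all $k$-point correlation functions of the real and the complex correlated Jacobi and Cauchy-Lorentz ensembles, for $p$ time series of lengths $n_1,n_2\geq p$ and arbitrary positive definite correlation matrices. The upper bound is pointwise and contains the full Vandermonde repulsion. In logarithmic variables it involves only the density scale $\sqrt{p\min(n_1,n_2)}$, which is optimal up to an absolute constant for every $k\leq p/2$. A matching lower bound holds in each microscopic window that contains on average more than $k-1/2$ levels, with a constant depending only on $k$ and the rescaled length of the window. On the same scale, convergence in law implies locally uniform convergence of all correlation functions. For the sum of an arbitrary fixed matrix and a GOE or GUE matrix we raise the exponent in the uniform bound on finding $k$ levels in an interval from $k$ to the optimal $k+\beta k(k-1)/2$.
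\end{abstract}

\section{Introduction}

The Jacobi ensemble arises whenever two sample covariance matrices are compared~\cite{Muirhead}. If both samples have the same population covariance, it is a classical ensemble, and its correlation functions are Pfaffians for real data and determinants for complex data~\cite{Forrester}. If the population covariances differ, one obtains the correlated Jacobi ensemble, which is no longer rotation invariant.

Wirtz, Waltner, Kieburg and Kumar~\cite{WWKK} mapped this ensemble to the correlated Cauchy-Lorentz ensemble. For complex matrices ($\beta=2$) they found all $k$-point correlation functions. For real matrices ($\beta=1$), the case met in statistics, they evaluated the level density. They had to leave $k>1$ open, because the joint density contains an orthogonal group integral for which no formula is available. The real correlated Wishart ensemble has the same difficulty~\cite{RKGZ,WWG}. Its local statistics were studied by saddle point methods at large matrix size~\cite{WKG}.

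The basic feature of the functions with $k>1$ is level repulsion. One expects $k$ levels in an interval of $\varepsilon$ mean spacings with probability of order $\varepsilon^{m_k}$, where
\begin{equation}
m_k=k+\beta k(k-1)/2 .
\end{equation}
Erd\H{o}s, Schlein and Yau~\cite{ESY} proved the upper bound for fixed $k$ in the bulk of complex Wigner matrices with smooth entries. Nguyen~\cite{Nguyen} obtained nearly optimal exponents for general Wigner matrices and large $k$. The repulsion estimates of Ref.~\cite{LY} for the deformed GOE require a regular unperturbed spectrum and lose a small power of the dimension. For arbitrary deformations, individual gaps can be compared with those of the undeformed ensemble~\cite{MV}, but this does not fix the position in the spectrum. The result closest to ours is due to Aizenman, Peled, Schenker, Shamis and Sodin~\cite{APSSS}. For the sum of any fixed $p\times p$ matrix and a GOE or GUE matrix they bound the probability of at least $k$ eigenvalues in an interval $I$ by $(Cp|I|)^k/k!$. This bound is uniform, but its exponent is that of independent points.

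Here we obtain uniformity and the full repulsion together, for the correlation functions themselves. Let $R_k$ be the $k$-point function of the logarithms of the Cauchy-Lorentz eigenvalues, let $n_1,n_2\geq p$, and put $\rho=300\sqrt{p\min(n_1,n_2)}$. For $\beta=1,2$, all positive definite correlation matrices, all $k\leq p$ and all $y_1\leq\dots\leq y_k$ we prove
\begin{equation}\label{main}
R_k(y)\leq\rho^k\prod_{1\leq i<j\leq k}\min\left\{1,\frac{\rho\,(y_j-y_i)}{j-i}\right\}^\beta .
\end{equation}
The reverse inequality holds, up to a factor depending on $k$ and $L$, in every interval of length at most $L/\rho$ that contains on average more than $k-1/2$ levels. This condition involves only the level density computed in Ref.~\cite{WWKK}. Where it holds, the real $k$-point function is thus determined up to a constant at finite matrix size.

We never evaluate the group integral. Instead we remove one time series in a random direction, as in Ref.~\cite{APSSS}, and iterate over minors, as in Ref.~\cite{ESY}. The new step is to prescribe $k$ levels at once. This confines the removed time series to an intersection of $k$ quadrics, whose Gaussian volume is bounded independently of the dimension. For one polynomial equation such a bound is due to Kane~\cite{Kane}, and we adapt his argument. A different link between level repulsion and volumes of varieties was found for the GOE in Ref.~\cite{BKL}.

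In section~\ref{sec:model} we reduce the ensembles, including doubly correlated ones, to a single model. The bound~\eqref{main} is derived in section~\ref{sec:upper}. Section~\ref{sec:lower} contains the regularity of the correlation functions and the lower bounds. In section~\ref{sec:asym} we discuss local limits and Gaussian ensembles with an external source, and we conclude in section~\ref{sec:concl}. Two lemmas are proved in the appendices.

\section{Correlated Jacobi Ensemble as a Gaussian Pencil}\label{sec:model}

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. A matrix over $\mathbb F$ is standard Gaussian if its real components are independent standard normal variables. Angular brackets denote averages and $\|\cdot\|$ is the operator norm. The letters $C,c$ stand for positive constants, which are absolute unless an index is shown.

Take independent standard Gaussian matrices $G_1,G_2$ of sizes $p\times n_1$ and $p\times n_2$, with $n_1,n_2\geq p$. For positive definite $C_F,C_B$ put $F=C_F^{1/2}G_1$ and $B=C_B^{1/2}G_2$. The correlated Jacobi ensemble consists of the eigenvalues $x$ of
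\begin{equation}
H=(FF^\dagger-BB^\dagger)(FF^\dagger+BB^\dagger)^{-1}.
\end{equation}
The numbers $b=(1-x)/(1+x)$ solve $\det(BB^\dagger-bFF^\dagger)=0$ and are distributed as the eigenvalues of the correlated Cauchy-Lorentz ensemble~\cite[section 3.1]{WWKK}. We use the variable $y=\ln b$.

A \emph{Gaussian pencil of size $(p,n)$}, where $n\geq p$, is a pair $(W,T)$. Here $W=GG^\dagger$ with $G$ a standard Gaussian $p\times n$ matrix, and $T$ is positive definite and independent of $G$. The matrix $T$ may be fixed or random. The \emph{levels} $Y_1<\dots<Y_p$ are the real solutions of
\begin{equation}
\det(W-e^{Y}T)=0 .
\end{equation}
They are almost surely distinct. We write $N(I)$ for their number in $I$, and set
\begin{equation}
\rho=300\sqrt{np},\qquad \rho_0=\rho/5,\qquad \eta=\sqrt{p/n}\leq1 .
\end{equation}

The Jacobi ensemble is the Gaussian pencil with $n=n_2$ and $T=C_B^{-1/2}FF^\dagger C_B^{-1/2}$. Exchanging $F$ and $B$ reflects $y\to-y$, which does not affect our statements. We may therefore take $n=\min(n_1,n_2)$. A fixed $T$ gives the correlated Wishart ensemble.

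Double correlations~\cite{WWG} are covered as well. Let $F=C_F^{1/2}G_1D_1^{1/2}$ and $B=C_B^{1/2}G_2D_2^{1/2}$ with positive definite $D_1,D_2$. In the polar decomposition $G_2=W^{1/2}O$ the factor $O$ is Haar distributed and independent of $W$. Thus $G_2D_2G_2^\dagger=W^{1/2}EW^{1/2}$ with $E=OD_2O^\dagger$ independent of $W$. This matrix has the same spectrum as $E^{1/2}WE^{1/2}$. Both have conjugation invariant laws, so their laws agree, and $E$ can be absorbed in $T$.

For $\ii=(i_1<\dots<i_k)$ let $Y_\ii=(Y_{i_1},\dots,Y_{i_k})$. The $k$-point function is the symmetric function with
\begin{equation}
\Big\langle\sum_\ii f(Y_\ii)\Big\rangle=\int_{y_1<\dots<y_k}f(y)R_k(y)\,dy .
\end{equation}
It contains no self-energy terms, and $R_1$ has total mass $p$.

For fixed $T$ the numbers $e^{Y_i}$ are the eigenvalues of the Wishart matrix $T^{-1/2}WT^{-1/2}$. With $\sh(s)=2\sinh(s/2)$, the joint density of the unordered levels is therefore~\cite{Muirhead,Forrester}
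\begin{equation}\label{jpd}
K_T\prod_{i<j}|\sh(y_i-y_j)|^\beta\int d\mu(U)\prod_{i=1}^pe^{\ell_i(y_i)},\qquad \ell_i(z)=\frac{\beta n}{2}z-\tau_ie^z .
\end{equation}
Here $K_T$ is a normalization, $\mu$ is the Haar measure on ${\rm O}(p)$ or ${\rm U}(p)$, and $\tau_i=(U^\dagger TU)_{ii}/2$. Integration over $y_{k+1},\dots,y_p$ and $T$ gives
\begin{align}
R_k(y)&=\rho^k\,\Psi_k(y)\prod_{i<j\leq k}|\rho\sh(y_i-y_j)|^\beta,\label{psi}\\
\Psi_k(y)&=\int d\nu\prod_{i=1}^k|h_i(y_i)|,\qquad h_i(z)=e^{\ell_i(z)}\prod_{j>k}\sh(z-y_j)^\beta .\label{mix}
\end{align}
The positive measure $\nu$ on the variables $(T,U,y_{k+1},\dots,y_p)$ collects all factors that do not depend on $y_1,\dots,y_k$. We take these formulas as the pointwise definition of $R_k$. The function $\Psi_k$ is symmetric. By Fatou's lemma $\Psi_k$ and $R_k$ are lower semicontinuous, so a continuous upper bound that holds almost everywhere holds everywhere.

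\section{Upper Bound on the $k$-Point Functions}\label{sec:upper}

We first treat levels that are grouped in clusters. The estimate for this situation is formulated in subsection~\ref{sec:cluster} and proved by induction on $p$ in subsections~\ref{sec:row} and~\ref{sec:norm}. In subsection~\ref{sec:config} we choose the clusters. The bound will not depend on $T$, so it suffices to treat a fixed $T$.

\subsection{Clusters and Interlacing}\label{sec:cluster}

For an increasing vector $y\in\mathbb R^l$ define
\begin{equation}
\Delta(y)=\prod_{i<j}(y_j-y_i),\qquad V(y)=\prod_{i<j}\frac{y_j-y_i}{j-i}.
\end{equation}
Integrating the Vandermonde determinant of $y'\in\mathbb R^{l-1}$ row by row over $y_i<y'_i<y_{i+1}$ gives $\Delta(y)/(l-1)!$. Hence the integral of $V(y')$ over this box is $V(y)$.

Let $\cP$ be a partition of $\{1,\dots,k\}$ into $q$ blocks $S$ of consecutive indices. For increasing $y\in\mathbb R^k$ put
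\begin{equation}
V_\cP(y)=\prod_{S\in\cP}V(y_S),\qquad m_\cP=k+\beta\sum_{S\in\cP}\binom{|S|}{2}.
\end{equation}
Let $\Omega_\cP$ be the set of increasing $y$ for which every block $y_S$ has diameter at most one.

Shortening each block by one and discarding empty blocks gives a partition $\cP'$ of $k'=k-q$ indices. We write $y'\prec y$ if each block of $y'\in\mathbb R^{k'}$ strictly interlaces the corresponding block of $y$. If $y\in\Omega_\cP$ and $y'\prec y$, then $y'\in\Omega_{\cP'}$. Moreover
\begin{equation}\label{box}
\int_{y'\prec y}V_{\cP'}(y')\,dy'=V_\cP(y),\qquad d:=m_\cP-m_{\cP'}=k+(\beta-1)k'\leq 2n .
\end{equation}

Our aim is the inequality
\begin{equation}\label{claim}
\Big\langle\sum_\ii f(Y_\ii)\Big\rangle\leq\rho_0^{m_\cP}\int f\,V_\cP^\beta\,dy
\end{equation}
for all $T$, all $k\leq p$, all $\cP$ and all measurable $f\geq0$ that vanish outside $\Omega_\cP$. For $k=0$ it is an identity, which starts the induction at $p=0$. We now keep $n$ fixed, let $k\geq1$, and assume Eq.~\eqref{claim} in dimension $p-1$. Since $\rho_0$ increases with $p$, we may use it there with the present value of $\rho_0$.

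\subsection{Removing One Time Series}\label{sec:row}

We need the following bound, which is proved in appendix~\ref{app:quad}.

\begin{lemma}\label{lem:quad}
Let $g$ be a standard Gaussian vector in $\mathbb R^N$ and $\mathcal O\subset\mathbb R^N$ an open set of full measure. Let $\Xi_\alpha:\mathcal O\to\mathbb R^d$ be finitely many smooth maps, with Jacobians $J_\alpha=\det(D\Xi_\alpha D\Xi_\alpha^T)^{1/2}$. Suppose that for every $w\in\mathbb R^d$
\begin{itemize}
\item the fibres $\Xi_\alpha^{-1}(w)$ are pairwise disjoint, and
\item there are real polynomials $Q_1,\dots,Q_d$ of degree at most two such that, at each point of each fibre, $Q_s=0$ and $\nabla Q_s$ is $\nabla\Xi_{\alpha,s}$ times a non-zero number.
\end{itemize}
Then $\langle\sum_\alpha J_\alpha(g)\,\phi(\Xi_\alpha(g))\rangle\leq\int\phi\,dw$ for every measurable $\phi\geq0$.
\end{lemma}

Let $v$ be uniform on the unit sphere of $\mathbb F^p$ and independent of $G$. Write $G=G'+vg^\dagger$ with $g=G^\dagger v$. Given $v$, the vector $g$ is standard Gaussian in $\mathbb F^n$ and independent of $G'$. The compressions $(W',T')$ of $(W,T)$ to $v^\perp$ form a Gaussian pencil of size $(p-1,n)$ that does not depend on $g$. We call its levels $Y'_j$ and put $\lambda_i=e^{Y_i}$, $\lambda'_j=e^{Y'_j}$.

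Choose eigenvectors $Wu_i=\lambda_iTu_i$ such that the vectors $\xi_i=G^\dagger u_i$ are orthonormal, and let $a_i=u_i^\dagger v$. Then
\begin{equation}
\frac{\det(W'-\lambda T')}{\det(W-\lambda T)}=v^\dagger(W-\lambda T)^{-1}v=\sum_{i=1}^p\frac{|a_i|^2\lambda_i}{\lambda_i-\lambda}.
\end{equation}
Almost surely no $a_i$ vanishes, so that $Y_j<Y'_j<Y_{j+1}$. In particular, for every $\ii$ there is at least one $\jj=(j_1<\dots<j_{k'})$ with $Y'_\jj\prec Y_\ii$.

In the same way choose eigenvectors $u'_j\in v^\perp$ of the smaller pencil, with $\xi'_j=G^\dagger u'_j$ orthonormal. They depend on $v$ and $G'$ only. We have $(W-\lambda'_jT)u'_j=\zeta_jv$, where
\begin{equation}
\zeta_j=g^\dagger\xi'_j-\lambda'_j\,v^\dagger Tu'_j
\end{equation}
is affine in the real components of $g$. Multiplying by $u_i^\dagger$ we find
\begin{equation}\label{overlap}
\xi_i^\dagger\xi'_j=\frac{a_i\zeta_j\lambda_i}{\lambda_i-\lambda'_j}.
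\end{equation}

Now fix $v$, $G'$ and $\jj$. For $\beta=1$ let $\Xi_\ii(g)=Y_\ii$. For $\beta=2$ append the $k'$ phases $\arg\zeta_j\in(-\pi,\pi)$ with $j\in\jj$. In both cases $\Xi_\ii$ takes values in $\mathbb R^d$. It is smooth on the open set where $W$ is invertible, the levels are distinct and, for $\beta=2$, no $\zeta_j$ lies in $(-\infty,0]$. For almost all $v$ and $G'$ this set has full measure.

These maps satisfy the hypotheses of Lemma~\ref{lem:quad}. The fibres for different $\ii$ are disjoint because the levels are distinct. For a prescribed level $y_s$ we use
\begin{equation}
Q_s(g)=\det(W-e^{y_s}T)=\det T\prod_{i=1}^p(e^{Y_i}-e^{y_s}).
\end{equation}
In an orthonormal basis containing $v$, one diagonal entry of $W$ is quadratic in $g$, the rest of its row and column is linear, and all other entries are constant. So $Q_s$ has degree at most two, and the product formula gives the condition on the gradient. For a prescribed phase $\theta$ we use ${\rm Im}(e^{-\imath\theta}\zeta_j)=|\zeta_j|\sin(\arg\zeta_j-\theta)$.

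First order perturbation theory gives $\delta Y_i=u_i^\dagger\,\delta W\,u_i$. With respect to the real inner product on $\mathbb F^n$ we obtain
\begin{equation}
\nabla Y_i=2a_i\xi_i,\qquad \nabla\arg\zeta_j=-\imath\,\xi'_j/\zeta_j .
\end{equation}
All these vectors are mutually orthogonal. For a level and a phase this follows from Eq.~\eqref{overlap}, which shows that $a_i^*\,\xi_i^\dagger\xi'_j/\zeta_j$ is real. Hence
\begin{equation}\label{jac}
J_\ii=2^k\prod_{i\in\ii}|a_i|\prod_{j\in\jj}|\zeta_j|^{1-\beta}.
\end{equation}
We separate the dependence on $v$ by means of
\begin{equation}
\Theta_\ii=\prod_{i\in\ii}|a_i|^\beta\prod_{S\in\cP}\Big(\frac1{|S|}\sum_{s\in S}|a_{i_s}|^2\Big)^{(1-\beta)/2}.
\end{equation}

\begin{lemma}\label{lem:jac}
Almost surely, if $Y_\ii\in\Omega_\cP$ and $Y'_\jj\prec Y_\ii$, then
$J_\ii\geq2^k\,\Theta_\ii\,[V_{\cP'}(Y'_\jj)/V_\cP(Y_\ii)]^{\beta-1}$.
\end{lemma}

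For $\beta=1$ this is Eq.~\eqref{jac}. The case $\beta=2$ is proved in appendix~\ref{app:jac}.

We apply Lemma~\ref{lem:quad} with $\phi=f(y)\mathbf 1\{Y'_\jj\prec y\}[V_\cP(y)/V_{\cP'}(Y'_\jj)]^{\beta-1}$, restricted to phases in $(-\pi,\pi)$. Together with Lemma~\ref{lem:jac} this gives, for the average over $g$,
\begin{equation}
2^k\Big\langle\sum_\ii f(Y_\ii)\Theta_\ii\mathbf 1\{Y'_\jj\prec Y_\ii\}\Big\rangle_g\leq(2\pi)^{(\beta-1)k'}\int f(y)\mathbf 1\{Y'_\jj\prec y\}\left[\frac{V_\cP(y)}{V_{\cP'}(Y'_\jj)}\right]^{\beta-1}dy .
\end{equation}
We sum over $\jj$ and average over $G'$ and $v$. On the left the indicators add up to at least one. On the right the induction hypothesis and Eq.~\eqref{box} give
\begin{equation}
\Big\langle\sum_\jj\mathbf 1\{Y'_\jj\prec y\}V_{\cP'}(Y'_\jj)^{1-\beta}\Big\rangle\leq\rho_0^{m_{\cP'}}\int_{y'\prec y}V_{\cP'}(y')\,dy'=\rho_0^{m_{\cP'}}V_\cP(y).
\end{equation}
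This is how the Vandermonde determinant is built up. We arrive at
\begin{equation}\label{weighted1}
\Big\langle\sum_\ii f(Y_\ii)\Theta_\ii\Big\rangle\leq2^{-k}(2\pi)^{(\beta-1)k'}\rho_0^{m_{\cP'}}\int fV_\cP^\beta\,dy .
\end{equation}

The levels do not depend on $v$, so on the left we may first average $\Theta_\ii$ over $v$ at fixed $G$. With the digamma function $\psi$ we have
\[
\langle\ln|v_1|^2\rangle=\psi(\beta/2)-\psi(\beta p/2)\geq-\ln(4p).
\]
Thus $\langle\ln|a_i|^2\rangle_v\geq\ln(|u_i|^2/4p)$, while $\langle|a_i|^2\rangle_v=|u_i|^2/p$. Jensen's inequality, applied to $\ln\Theta_\ii$ and to the logarithm of each block mean, yields
\begin{equation}
\langle\Theta_\ii\rangle_v\geq2^{-\beta k}p^{-d/2}\frac{\prod_{i\in\ii}|u_i|^\beta}{\prod_{S}\max_{s\in S}|u_{i_s}|^{\beta-1}}\geq2^{-\beta k}(p\|W\|)^{-d/2}.
\end{equation}
Indeed, the quotient is a product of $d$ norms $|u_i|$, and $u_i^\dagger Wu_i=1$. For $\beta=2$ we have $2^k(2\pi)^{k'}\leq(4\pi)^{d/2}$. For both values of $\beta$ and every $T$, Eq.~\eqref{weighted1} therefore implies
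\begin{equation}\label{weighted2}
\Big\langle\|W\|^{-d/2}\sum_\ii f(Y_\ii)\Big\rangle\leq(4\pi p)^{d/2}\rho_0^{m_{\cP'}}\int fV_\cP^\beta\,dy .
\end{equation}

\subsection{Removing the Norm}\label{sec:norm}

Typically $\|W\|$ is of order $n$. However, the event selected by $f$ may be much rarer than a large value of $\|W\|$. We overcome this by using that Eq.~\eqref{weighted2} holds for all $T$.

For a unit vector $w\in\mathbb F^p$ let $D_w=\mathbf 1+(\sqrt2-1)ww^\dagger$. The law of $D_wG$ has the density
\begin{equation}
L_w=2^{-\beta n/2}\exp(w^\dagger Ww/4)
\end{equation}
with respect to the law of $G$. The pencils $(D_wWD_w,T)$ and $(W,D_w^{-1}TD_w^{-1})$ have the same levels, and $\|D_wWD_w\|\geq\|W\|$. So Eq.~\eqref{weighted2} remains true when $L_w$ is inserted in the average.

Let $\bar L$ be the mean of $L_w$ over a $1/2$-net of the unit sphere with at most $5^{\beta p}$ points. One point of the net has $w^\dagger Ww\geq\|W\|/4$. With $s=\|W\|/(64n)$ this gives
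\[
\bar L\geq50^{-n}e^{\|W\|/16}\geq e^{4n(s-1)}\geq s^{4n}.
\]
Since $d\leq 2n$, we have $s^{d/2}\leq1+\bar L$, that is,
\begin{equation}
1\leq(64n)^{d/2}\,\|W\|^{-d/2}\,(1+\bar L).
\end{equation}
We insert this into the left side of Eq.~\eqref{claim} and use Eq.~\eqref{weighted2} with and without $\bar L$. The resulting prefactor is
\[
2(256\pi np)^{d/2}\rho_0^{m_{\cP'}}\leq(60\sqrt{np})^d\rho_0^{m_{\cP'}}=\rho_0^{m_\cP}.
\]
This completes the induction and proves Eq.~\eqref{claim}.

\subsection{Arbitrary Configurations}\label{sec:config}

For increasing $y$ put $\delta_{ij}=\rho(y_j-y_i)/(j-i)$. Equation~\eqref{claim} states that almost everywhere on $\Omega_\cP$
\begin{equation}\label{clusterbound}
R_k(y)\leq\rho_0^k\prod_{S\in\cP}\ \prod_{i<j\in S}(\delta_{ij}/5)^\beta .
\end{equation}
We also need an elementary inequality for $l$ increasing points. For fixed $j-i=r$, each gap between neighbours lies between at most $r$ pairs, so
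\begin{equation}\label{meanspacing}
\sum_{1\leq i<j\leq l}\frac{y_j-y_i}{j-i}\leq(l-1)(y_l-y_1).
\end{equation}

Call a pair $i<j$ close if $\delta_{ij}<1$. We define $\cP$ by cutting at each gap that lies between no close pair. Every close pair is then contained in a block.

Consider a block of $l\geq2$ points. A minimal family of close pairs covering its $l-1$ gaps covers each gap at most twice. The diameter of the block is therefore at most $2(l-1)/\rho\leq1$, so $y\in\Omega_\cP$. By Eq.~\eqref{meanspacing} the arithmetic mean of the $\delta_{ij}$ in the block is at most $4$. The geometric mean of the numbers $\max(1,\delta_{ij})$ is then at most $5$, which means that
\[
\prod_{i<j\in S}(\delta_{ij}/5)\leq\prod_{i<j\in S}\min(1,\delta_{ij}).
\]
There are only finitely many partitions. Thus Eq.~\eqref{clusterbound} gives Eq.~\eqref{main} almost everywhere, and hence everywhere.

Finally, let all $y_i$ lie in an interval $I$. Equation~\eqref{meanspacing} and the inequality of arithmetic and geometric means give $V(y)\leq(2|I|/k)^{k(k-1)/2}$. The increasing vectors in $I^k$ have volume $|I|^k/k!\leq(e|I|/k)^k$. Integrating Eq.~\eqref{main} completes the first main result.

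\begin{theorem}\label{thm:upper}
Let $\beta=1,2$ and $k\leq p\leq n$. For every Gaussian pencil of size $(p,n)$ the bound~\eqref{main} holds with $\rho=300\sqrt{np}$ at all $y_1\leq\dots\leq y_k$. For every interval $I$,
\begin{equation}\label{crowd}
{\rm Prob}\big(N(I)\geq k\big)\leq\Big\langle\binom{N(I)}{k}\Big\rangle\leq\left(\frac{e\rho|I|}{k}\right)^{k+\beta k(k-1)/2}.
\end{equation}
This applies to the correlated and doubly correlated Jacobi ensembles and to the correlated Cauchy-Lorentz ensemble, with $y=\ln b$ and $n=\min(n_1,n_2)$.
\end{theorem}

\section{Regularity and Lower Bounds}\label{sec:lower}

Theorem~\ref{thm:upper} and $|s|\leq|\sh s|$ imply $\Psi_k\leq1$ on $\mathbb R^k$. In subsection~\ref{sec:strip} we extend this bound to complex arguments. The extension gives a lower bound for each individual ensemble in subsection~\ref{sec:harnack}. In subsection~\ref{sec:opt} we show that the scale $\rho$ cannot be improved, even for growing $k$.

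\subsection{Continuation into a Strip}\label{sec:strip}

Fix real $y_2,\dots,y_k$. Let $\Psi(z)$ be the integral~\eqref{mix} with a complex first argument, and write $h,\ell,\tau$ for $h_1,\ell_1,\tau_1$.

Let $z=s+\imath\theta$ with $|\theta|\leq\eta$, and put $s'=s+\ln\cos\theta\in[s-\eta^2,s]$. Then
\begin{equation}
{\rm Re}\,\ell(z)=\ell(s')-\frac{\beta n}{2}\ln\cos\theta\leq\ell(s')+p .
\end{equation}
Let $J=[s',s'+\eta]$ if $\tau e^{s'}\leq\beta n/2$, and $J=[s'-\eta,s']$ otherwise. In both cases every $t=s'+u\in J$ satisfies
\begin{equation}
\ell(t)-\ell(s')\geq-\frac{\beta n}{2}(e^u-1-u)\geq-p .
\end{equation}
Since $|z-t|\leq3\eta\leq 3$, the addition theorem and $|\coth r|\leq1+1/|r|$ give
\begin{equation}
\left|\frac{\sh(z-y_j)}{\sh(t-y_j)}\right|\leq C\left(1+\frac{\eta}{|t-y_j|}\right).
\end{equation}
The mean over $t\in J$ of the logarithm of the right side is bounded by an absolute constant. Hence $\ln|h(z)|$ exceeds the mean of $\ln|h|$ over $J$ by at most $Cp$. By Jensen's inequality,
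\begin{equation}
|h(z)|\leq\frac{e^{Cp}}{\eta}\int_{s-2\eta}^{s+\eta}|h(t)|\,dt .
\end{equation}
We multiply by $\prod_{i\geq2}|h_i(y_i)|$ and integrate against $\nu$. This gives $\Psi(z)\leq3e^{Cp}$ for $|{\rm Im}\,z|\leq\eta$.

For a measurable $\chi$ of modulus one consider the function
\[
z\mapsto\int d\nu\,\chi\,h(z)\prod_{i\geq2}|h_i(y_i)| .
\]
It is holomorphic in the open strip, because the mean value inequality provides local integrable majorants. It is bounded by $3e^{Cp}$ in the strip and by one on the real axis. We apply the three lines theorem between the heights $0$ and $\pm\eta/2$, and choose $\chi$ to cancel the phase of $h$ at the point in question. Since $p/\eta=\sqrt{np}$, the outcome is
\begin{equation}\label{strip}
\Psi(z)\leq C\qquad\text{for }|{\rm Im}\,z|\leq1/\rho .
\end{equation}
Cauchy's formula on circles of radius $1/\rho$ now gives $\int d\nu\,|h'(t)|\prod_{i\geq2}|h_i(y_i)|\leq C\rho$ for real $t$. By the symmetry of $\Psi_k$,
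\begin{equation}\label{lip}
|\Psi_k(y)-\Psi_k(\tilde y)|\leq C\rho\sum_{i=1}^k|y_i-\tilde y_i|,\qquad y,\tilde y\in\mathbb R^k .
\end{equation}

\subsection{From the Level Density to the $k$-Point Function}\label{sec:harnack}

Let $I$ be a compact interval with $|I|\leq L/\rho$ and $\int_IR_1>k-1/2$. Every integer $N\geq0$ satisfies $\binom Nk\geq N-k+1$, so $\int_{I^k}R_k>k!/2$. All factors $|\rho\sh(y_i-y_j)|$ in Eq.~\eqref{psi} are at most $Le^L$ on $I^k$. Thus $\Psi_k\geq c_{k,L}$ at some point of $I^k$. We propagate this bound to all of $I^k$.

Suppose that $y=(t,y_2,\dots,y_k)\in I^k$ and $\Psi_k(y)\geq\delta>0$. Put $r=1/\rho$ and let $|t'-t|\leq r/2$ with $t'$ real. Denote by $\langle\cdot\rangle_y$ the average over the probability measure $\prod_i|h_i(y_i)|\,d\nu/\Psi_k(y)$, and set $\hat h=h/h(t)$. Jensen's inequality gives
\begin{equation}\label{jensen}
\Psi(t')/\Psi(t)=\langle|\hat h(t')|\rangle_y\geq\exp\langle\ln|\hat h(t')|\rangle_y .
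\end{equation}

The zeros of the entire function $\hat h$ in the disc $|z-t|<r$ are the $y_j$ with $j>k$ that lie in the disc, each with multiplicity $\beta$. The mean of $\ln|\hat h|$ over the boundary circle is at least $\ln|\hat h(t)|=0$. The mean of its negative part is therefore at most the mean of $|\hat h|$. The Poisson kernel at $t'$ is at most $3$, so the Poisson-Jensen formula gives
\begin{equation}\label{pj}
\ln|\hat h(t')|\geq-3\int_0^{2\pi}|\hat h(t+re^{\imath\varphi})|\frac{d\varphi}{2\pi}-\beta\sum_{j>k,\ |y_j-t|<r}\ln\frac{2r}{|t'-y_j|}.
\end{equation}
By Eq.~\eqref{strip} the integral has average at most $C/\delta$. The sum is empty if $k=p$. Otherwise Eqs.~\eqref{jpd}--\eqref{mix} show that the points $y_j$, $j>k$, have under $\langle\cdot\rangle_y$ the density
\begin{equation}
\rho\,\frac{\Psi_{k+1}(y,s)}{\Psi_k(y)}\prod_{i\leq k}|\rho\sh(s-y_i)|^\beta\leq\frac{C_{k,L}\,\rho}{\delta},\qquad|s-t|<r .
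\end{equation}
The logarithm is integrable, so the sum in Eq.~\eqref{pj} has average at most $C_{k,L}/\delta$. Equation~\eqref{jensen} becomes
\[
\Psi(t')\geq\delta\exp(-C_{k,L}/\delta).
\]
By symmetry the same step is possible in each coordinate. Any two points of $I^k$ are joined by at most $k(2L+1)$ such steps. We have proved the second main result.

\begin{theorem}\label{thm:lower}
Let $\beta=1,2$ and $k\leq p\leq n$. For every Gaussian pencil of size $(p,n)$ the function $\Psi_k$ satisfies the Lipschitz bound~\eqref{lip}. For each $L>0$ there is a constant $c_{k,L}>0$, independent of $p$, $n$ and the law of $T$, with the following property. If a compact interval $I$ satisfies $|I|\leq L/\rho$ and $\int_IR_1>k-1/2$, then for all $y\in I^k$
\begin{equation}
c_{k,L}\,\rho^{m_k}\prod_{i<j}|y_i-y_j|^\beta\leq R_k(y)\leq\rho^{m_k}\prod_{i<j}|y_i-y_j|^\beta .
\end{equation}
\end{theorem}

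The hypothesis is typical in the regime $n_1\propto n_2\propto p$ studied in Ref.~\cite{WWKK}, where $\rho$ is of order $p$. Cut a fixed bounded interval $J$ into windows of length $L/\rho$. The windows that violate the hypothesis contain on average at most $k(\rho|J|/L+1)$ levels in total. For fixed $k$ and large $L$ and $p$, this is a small fraction of $p$.

\subsection{Optimality of the Scale}\label{sec:opt}

Consider the uncorrelated Jacobi ensemble with $n=\min(n_1,n_2)$, and put $W_a=G_aG_a^\dagger/(\beta n_a)$ for $a=1,2$. The Bartlett decomposition and $\psi(x)\geq\ln x-1/x$ give
\begin{equation}
\langle\tr(W_a-\mathbf 1-\ln W_a)\rangle\leq\sum_{j=0}^{p-1}\left(\ln\frac{n_a}{n_a-j}+\frac{2}{n_a-j}\right)\leq\frac{Cp^2}{n}.
\end{equation}
For $K\geq1$ and $|s|\geq K\eta$ we have $e^s-1-s\geq cK\eta^2$. So for a large absolute constant $K$, each $\ln W_a$ has on average at most $p/4$ eigenvalues outside $[-K\eta,K\eta]$. By the min-max principle, the number of levels farther than $2K\eta$ from $\ln(n_2/n_1)$ is at most the total number of these exceptional eigenvalues. Hence an interval of length $4K\eta$ contains on average at least $p/2$ levels.

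For $k\leq p/2$ we cut this interval into $\lfloor p/(2k)\rfloor$ equal parts. One part $I$ has $\langle N(I)\rangle\geq k$ and $|I|\leq16Kk/\sqrt{np}$. For this $I$ the middle term of Eq.~\eqref{crowd} is at least one. Since Eq.~\eqref{crowd} was derived from Eq.~\eqref{main} alone, we obtain the following.

\begin{theorem}\label{thm:opt}
Let $\beta=1,2$, $n_1,n_2\geq p$ and $1\leq k\leq p/2$. If Eq.~\eqref{main} holds for the $k$-point function of the uncorrelated Jacobi ensemble with some $\rho'$ in place of $\rho$, then $\rho'\geq c\sqrt{p\min(n_1,n_2)}$ with an absolute constant $c>0$.
\end{theorem}

\section{Asymptotics of the $k$-Point Functions}\label{sec:asym}

The estimates are uniform in all parameters and can therefore be used in limits. We treat general local limits in subsection~\ref{sec:local} and the limit of long time series in subsection~\ref{sec:source}.

\subsection{Local Limits}\label{sec:local}

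Universality theorems for real matrices that rest on Dyson Brownian motion, such as that of Ref.~\cite{LSY}, concern integrals of $R_k$ against test functions. Saddle point calculations predict the values of $R_k$. On the scale $1/\rho$ the two kinds of statement are equivalent for our ensembles.

Take a sequence of Gaussian pencils with centres $y_0$ and length units $\sigma>0$ such that $\sigma\rho$ stays bounded. Suppose that the point processes $\{(Y_i-y_0)/\sigma\}$ converge in law, in the vague topology. Their correlation functions are
\[
r_k(s)=\sigma^kR_k(y_0+\sigma s_1,\dots,y_0+\sigma s_k),
\]
with $r_k=0$ for $k>p$. Theorem~\ref{thm:upper} gives $r_k\leq(\sigma\rho)^k$. All moments of the number of points in a bounded interval are thus uniformly bounded. By uniform integrability, the measures $r_k\,ds$ converge vaguely to the correlation measures of the limit.

By Eqs.~\eqref{psi} and~\eqref{lip}, the functions $r_k/|\Delta|^\beta$ are uniformly bounded and equicontinuous on compact sets. The vague limit identifies every subsequential limit. So they converge locally uniformly by the Arzel\`a-Ascoli theorem.

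Finally, the density for finding exactly the points $s_1,\dots,s_k$ in a bounded interval $I$ is
\[
\sum_{l\geq0}\frac{(-1)^l}{l!}\int_{I^l}r_{k+l}(s,t)\,dt .
\]
The bound $r_k\leq(\sigma\rho)^k$ allows us to pass to the limit in this series and in the sum over $k$. This gives the third main result.

\begin{theorem}\label{thm:limit}
Fix $\beta\in\{1,2\}$ and consider a sequence of Gaussian pencils for which $\sigma\rho$ is bounded. If the point processes $\{(Y_i-y_0)/\sigma\}$ converge in law, then they converge in total variation on every bounded interval. All correlation functions converge locally uniformly, also after division by $|\Delta|^\beta$.
\end{theorem}

\subsection{Gaussian Ensembles with an External Source}\label{sec:source}

Let $M$ be a $p\times p$ GOE or GUE matrix with density proportional to $\exp(-\beta p\tr M^2/4)$, the normalization of Ref.~\cite{APSSS}. Let $A$ be a fixed matrix of the same symmetry.

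Choose $T=\beta n\,e^{-\eta A}$ and let $n\to\infty$ at fixed $p$. By the central limit theorem, $(W/\beta n-\mathbf 1)/\eta$ converges in law to $M$. Hence $(T^{-1/2}WT^{-1/2}-\mathbf 1)/\eta$ converges in law to $A+M$, and the points $Y_i/\eta$ converge in law to its eigenvalues.

Since $\eta\rho=300p$, Theorem~\ref{thm:limit} applies with $\sigma=\eta$. The inequalities of Theorems~\ref{thm:upper} and~\ref{thm:lower} pass to the limit, with $\sh(s)$ replaced by $s$ in Eq.~\eqref{psi}. For the lower bound we use that its hypothesis is a strict inequality, so it holds for the approximating pencils at large $n$. The proof of Theorem~\ref{thm:limit} needs only these inequalities and carries over as well. This is the fourth main result.

\begin{theorem}\label{thm:source}
Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:limit} hold for the eigenvalues of $A+M$, with $\rho=300p$ and $\sh(s)$ replaced by $s$. In particular, for every real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix $A$, every $k\leq p$ and every interval $I$,
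\begin{equation}
{\rm Prob}\big(N(I)\geq k\big)\leq\left(\frac{300\,e\,p|I|}{k}\right)^{k+\beta k(k-1)/2}.
\end{equation}
\end{theorem}

The corresponding bound in Ref.~\cite[Theorem 2]{APSSS} has the exponent $k$. The exponent $m_k$ cannot be increased for any $A$, because the joint eigenvalue density is $|\Delta|^\beta$ times a positive continuous function.

\section{Conclusions}\label{sec:concl}

We studied the higher correlation functions of the correlated Jacobi and Cauchy-Lorentz ensembles for $n_1,n_2\geq p$, with the real case as the main target. All of them obey the pointwise bound~\eqref{main}, whatever the correlation matrices are. In microscopic windows that hold enough levels on average, this bound has the right order for each individual ensemble. The same is true for double correlations and for Gaussian ensembles with an arbitrary source.

These results have limits. They give the order of $R_k$ and not a closed form, and the constant $300$ is far from sharp. Theorem~\ref{thm:limit} strengthens a local limit once it is known, but does not identify it. Where the level density is much smaller than $\rho$, for instance at soft edges and outliers of large matrices, Eq.~\eqref{main} is valid but not sharp. It remains open whether $\rho$ can be replaced there by a local scale obtained from the saddle point equation of Ref.~\cite{WWKK}.

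\appendix

\section{Gaussian Volume of an Intersection of Quadrics}\label{app:quad}

We prove Lemma~\ref{lem:quad}. Let $X$ be a real standard Gaussian $N\times(d+1)$ matrix, and let $t$ lie on the unit sphere $\mathbb S^d$. The vector $g=Xt$ is standard Gaussian and independent of the restriction of $X$ to $t^\perp$.

Let $\mathcal J_\alpha(t)$ be the absolute Jacobian determinant of the map $t\mapsto\Xi_\alpha(Xt)$ from the sphere to $\mathbb R^d$. Given $g$, it is distributed as $J_\alpha(g)|\det Z|$, where $Z$ is a real standard Gaussian $d\times d$ matrix. We have
\begin{equation}
|\mathbb S^d|\,\langle|\det Z|\rangle=\frac{2\pi^{(d+1)/2}}{\Gamma(\frac{d+1}2)}\cdot\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi}=2(2\pi)^{d/2}.
\end{equation}
Fubini's theorem and the area formula give
\begin{align}
2(2\pi)^{d/2}\Big\langle\sum_\alpha J_\alpha(g)\phi(\Xi_\alpha(g))\Big\rangle&=\Big\langle\sum_\alpha\int_{Xt\in\mathcal O}\mathcal J_\alpha(t)\,\phi(\Xi_\alpha(Xt))\,dt\Big\rangle\nonumber\\
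&=\int\phi(w)\,\langle\mathcal N_w\rangle\,dw .
\end{align}
Here $\mathcal N_w$ is the number of pairs $(\alpha,t)$ with $\Xi_\alpha(Xt)=w$ and $\mathcal J_\alpha(t)\neq0$.

The fibres are disjoint, so different pairs have different $t$. By the hypothesis on the gradients, each such $t$ is a non-degenerate solution of
\begin{equation}
Q_1(Xt)=\dots=Q_d(Xt)=0,\qquad|t|^2=1 .
\end{equation}
By B\'ezout's theorem, a system of $d+1$ polynomial equations in $d+1$ unknowns has at most as many non-degenerate solutions as the product of the degrees~\cite[chapter 11]{BCR}. Thus $\mathcal N_w\leq2^{d+1}$. The lemma follows, with the constant $(2/\pi)^{d/2}\leq1$.

\section{The Jacobian for $\beta=2$}\label{app:jac}

We prove Lemma~\ref{lem:jac} for complex matrices. Both sides factorize over the blocks. Consider one block and relabel its levels and the interlacing ones as
\[
y_1<y'_1<y_2<\dots<y'_{l-1}<y_l,\qquad y_l-y_1\leq1 .
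\]
We relabel $a_i,\xi_i,\lambda_i$ and $\zeta_j,\xi'_j,\lambda'_j$ accordingly and put $a=(a_1,\dots,a_l)$. By Eq.~\eqref{jac} we have to show
\begin{equation}\label{goal}
\prod_{j=1}^{l-1}|\zeta_j|^{-1}\geq\frac{\sqrt l}{|a|}\,\frac{V(y')}{V(y)}\prod_{i=1}^l|a_i| .
\end{equation}

Form the $l\times l$ matrix with first column $a$ and further columns $(\xi_i^\dagger\xi'_j)_{i\leq l}$ for $j<l$. The latter have norm at most one, by Bessel's inequality. Hadamard's inequality and Eq.~\eqref{overlap} give
\begin{equation}\label{had}
\mathcal D\prod_i|a_i|\prod_j|\zeta_j|\leq|a|,\qquad\mathcal D=\left|\det\left[1,\ \frac{\lambda_i}{\lambda_i-\lambda'_j}\right]\right| .
\end{equation}
We subtract the first column from the others and evaluate the resulting Cauchy-Vandermonde determinant,
\begin{equation}
\mathcal D=\frac{\Delta(\lambda)\Delta(\lambda')}{\prod_{i,j}|\lambda_i-\lambda'_j|}\prod_j\lambda'_j .
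\end{equation}

The $l$ residues of $\prod_j(z-\lambda'_j)/\prod_i(z-\lambda_i)$ are positive by interlacing, and they sum to one. Their product, which equals $\prod_{i,j}|\lambda_i-\lambda'_j|/\Delta(\lambda)^2$, is therefore at most $l^{-l}$. Hence
\begin{equation}
\mathcal D\geq l^l\,\frac{\Delta(\lambda')}{\Delta(\lambda)}\prod_j\lambda'_j .
\end{equation}

It remains to pass to logarithmic variables. The function $\kappa(s,t)=(e^t-e^s)/(t-s)$ increases in both arguments. Thus $\kappa(y_i,y_j)\leq\kappa(y'_i,y'_j)$ for $i<j<l$, and $\kappa(y_i,y_l)\leq e^{y_l}\leq e\lambda'_i$. It follows that
\begin{equation}
\mathcal D\geq l^le^{1-l}\,\frac{\Delta(y')}{\Delta(y)}=\frac{l^le^{1-l}}{(l-1)!}\,\frac{V(y')}{V(y)}\geq\sqrt l\;\frac{V(y')}{V(y)},
\end{equation}
where the last step uses $l!\leq l^{l+1/2}e^{1-l}$. Together with Eq.~\eqref{had} this proves Eq.~\eqref{goal}.

\end{document}
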